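# A short proof of global convergence for the Wilkinson-like multishift QR algorithm on symmetric tridiagonal matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aishima, Matsuo, Murota and Sugihara proved that, in exact arithmetic, the QR algorithm with $l$ Wilkinson-like shifts converges globally on real irreducible symmetric tridiagonal matrices of order at least $l+2$. We give a short, self-contained proof in which all three assertions of their theorem follow from one inequality. The inequality also shows that the product of the last $l+1$ subdiagonal elements is $O(n^{-1/2})$ after $n$ steps. A few more lines show that the product of the last $l$ tends to zero along the whole sequence of iterates.

*MSC:* 65F15

*Keywords:* QR algorithm; Wilkinson shift; Multishift; Global convergence

## 1. Introduction

The shifted QR algorithm computes eigenvalues by making a subdiagonal element so small that the problem can be split. Its multishift form, popularized by Bai and Demmel [2], applies several shifts in each step. A shift strategy is globally convergent if such a splitting is approached from every initial matrix. This paper concerns the proof of that property for real symmetric matrices in exact arithmetic.

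We first fix the notation and recall the known results. Starting from an $m\times m$ real irreducible symmetric tridiagonal matrix $T_0=T$, the algorithm with $l$ shifts computes

$$
(T_n-s_1^{(n)}I)\cdots(T_n-s_l^{(n)}I)=Q_nR_n,\qquad T_{n+1}=Q_n^{\mathrm T}T_nQ_n, \tag{1}
$$

with $Q_n$ orthogonal and $R_n$ upper triangular. The tridiagonal matrix $T_n$ has diagonal elements $\alpha_1^{(n)},\dots,\alpha_m^{(n)}$ and subdiagonal elements $\beta_1^{(n)},\dots,\beta_{m-1}^{(n)}$. Progress is measured by

$$
a_n=|\beta_{m-1}^{(n)}\cdots\beta_{m-l}^{(n)}|,\qquad b_n=|\beta_{m-1}^{(n)}\cdots\beta_{m-l-1}^{(n)}|. \tag{2}
$$

For $l=1$, the Wilkinson shift is an eigenvalue of the trailing $2\times2$ block nearest to $\alpha_m^{(n)}$.

**Theorem 1** (Wilkinson [8]). *For $l=1$ and the Wilkinson shift, $b_n$ is nonincreasing, and both $b_n$ and $a_n$ tend to $0$.* □

Dekker and Traub [4] obtained a global linear rate for this shift. Hoffmann and Parlett [5] gave another proof by estimating the last diagonal element of the triangular factor, which is the residual of a step of inverse iteration.

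For general $l$, the generalized Rayleigh quotient shifts are the eigenvalues of the trailing $l\times l$ block.

**Theorem 2** (Jiang [6]). *For these shifts and $2l\le m-1$, the sequence $a_n$ is nonincreasing, and at least one of $a_n$ and $|\beta_{m-l-1}^{(n)}\cdots\beta_{m-2l}^{(n)}|$ tends to $0$.* □

Aishima, Matsuo, Murota and Sugihara [1] extended the Wilkinson shift to every $l\le m-2$. Their main result [1, Theorem 6] states that $b_n$ is nonincreasing, that $b_n\to0$, and that $a_n$ takes arbitrarily small values. Their proof, which is modeled on Jiang's, is the only one we know for general $l$. It has three stages:

1. The ratio $b_{n+1}/b_n$ is expressed through individual elements of $Q_n$, using the band structure of that matrix.
2. A positive limit of $b_n$ is excluded by contradiction, through the limits of those elements.
3. A second formula in the elements of $Q_n$ is derived to treat $a_{n+1}$.

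As noted in [3, Section 1.2], the result comes without a bound on the number of iterations.

Here we replace the three stages by a single inequality. When $T$ is scaled so that $\|T\|=1/2$, it reads

$$
\max\{b_{n+1},\,a_na_{n+1}\}\le\frac{b_n}{\sqrt{1+b_n^2}}. \tag{3}
$$

Its proof consists of two norm estimates, which use nothing about $Q_n$ except orthogonality. The theorem of [1] follows at once, with an explicit rate (Theorem 5). Corollary 6 then improves the conclusion $\liminf a_n=0$ of [1, (17)] to $\lim a_n=0$. None of the results quoted above is used in the proofs.

Two ingredients are borrowed. Lemma 4 is the classical extremal property of the characteristic polynomial of a trailing block; see [7, Theorem 7.3.1] and [1, Lemma 5], and [3, Lemma 2.3] for its variational form and its use in bounding subdiagonal products. We prove it in full. The plan of working through the last diagonal element of $R_n$ is that of Hoffmann and Parlett [5], and (7) below is a multishift counterpart of their residual bound. What makes the argument short is to move the unused eigenvalue of the trailing block a distance $t$ away from $\alpha_m^{(n)}$ in that estimate. The gain is of first order in $t$ and, by orthogonality, the loss is of second order.

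In what follows, $\|\cdot\|$ is the Euclidean or spectral norm, $\boldsymbol e_i$ is the $i$th coordinate vector, and $\boldsymbol e=\boldsymbol e_m$.

## 2. The Wilkinson-like multishift

We recall the strategy of [1]. Let $B_n$ be the trailing $(l+1)\times(l+1)$ block of $T_n$. One eigenvalue $\lambda^{(n)}\ne\alpha_m^{(n)}$ of $B_n$ with

$$
|\beta_{m-1}^{(n)}|\le|\alpha_m^{(n)}-\lambda^{(n)}| \tag{4}
$$

is set aside, and the other $l$ eigenvalues are the shifts. If several eigenvalues qualify, any of them may be set aside.

**Remark 3.** When $\beta_{m-1}^{(n)}\neq0$, an eigenvalue farthest from $\alpha_m^{(n)}$ qualifies, because $|\beta_{m-1}^{(n)}|\le\|B_n-\alpha_m^{(n)}I\|$. As long as no shift is an eigenvalue of $T$, the matrix $T_{n+1}=R_nT_nR_n^{-1}$ remains irreducible and tridiagonal. Otherwise it is understood, as in [1], that the factorization in (1) is one that keeps $T_{n+1}$ tridiagonal. The proofs below cover such steps too, since they need neither irreducibility of $T_n$ nor invertibility of $R_n$. □

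## 3. Convergence theorem

We begin with the classical fact mentioned in the introduction.

**Lemma 4.** *Let $A$ be an $m\times m$ tridiagonal matrix, let $f$ be a monic polynomial of degree $j$ with $1\le j<m$, and let $\pi_j$ be the product of the last $j$ subdiagonal elements of $A$.*

(i) *The vector $f(A)\boldsymbol e$ vanishes above position $m-j$ and equals $\pi_j$ in that position. In particular, $|\pi_j|\le\|f(A)\boldsymbol e\|$.*

(ii) *If $f$ is the characteristic polynomial of the trailing $j\times j$ block $B$, then $f(A)\boldsymbol e=\pi_j\boldsymbol e_{m-j}$.*

**Proof.** By induction on $i$, the vector $A^i\boldsymbol e$ vanishes above position $m-i$ and equals $\pi_i$ there, where $\pi_0=1$. This gives (i). It also shows that for $i<j$ the last $j$ elements of $A^{i+1}\boldsymbol e$ are obtained by applying $B$ to those of $A^i\boldsymbol e$. Hence the last $j$ elements of $f(A)\boldsymbol e$ form the last column of $f(B)$, which in case (ii) is zero by the Cayley–Hamilton theorem. □

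Assertions (a)–(c) of the next theorem are those of [1, Theorem 6].

**Theorem 5.** *Let $T$ be a real irreducible symmetric tridiagonal matrix of order $m$, and let $1\le l\le m-2$. For the iteration (1) with the Wilkinson-like multishift, the products (2) have the following properties:*

(a) *$b_{n+1}\le b_n$ for all $n\ge0$.*

(b) *$\lim_{n\to\infty}b_n=0$.*

(c) *For every $\epsilon>0$ there is an $n$ with $a_n<\epsilon$.*

*Moreover, $b_n\le(2\|T\|)^{l+1}n^{-1/2}$ for all $n\ge1$.*

**Proof.** Scaling $T$ scales all iterates and shifts by the same factor, so we may assume $\|T\|=1/2$. Then all elements of $T_n$ and all shifts have modulus at most $1/2$, and $\|T_n-s_i^{(n)}I\|\le1$.

Fix $n$ and write $Q=Q_n$, $R=R_n$, $\alpha=\alpha_m^{(n)}$, $\beta=|\beta_{m-1}^{(n)}|$ and $\lambda=\lambda^{(n)}$. Let $r$ be the modulus of the $(m,m)$ element of $R$. Put $p(x)=\prod_i(x-s_i^{(n)})$, so that $p(T_n)=QR$.

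First we bound the new products in terms of $r$. The matrix $p(T_{n+1})=RQ$ is symmetric, so it equals $Q^{\mathrm T}R^{\mathrm T}$. Therefore

$$
p(T_{n+1})\boldsymbol e=\pm r\,Q^{\mathrm T}\boldsymbol e,\qquad
(T_{n+1}-\alpha I)\,p(T_{n+1})\boldsymbol e=\pm r\,Q^{\mathrm T}(T_n-\alpha I)\boldsymbol e .
$$

These vectors have norms $r$ and $\beta r$, and Lemma 4(i) gives

$$
a_{n+1}\le r,\qquad b_{n+1}\le\beta r. \tag{5}
$$

Next we bound $r$. Since $p(x)(x-\lambda)$ is the characteristic polynomial of $B_n$, Lemma 4(ii) gives, for every real $\sigma$,

$$
QR\,(T_n-\sigma I)\boldsymbol e=\pm b_n\boldsymbol e_{m-l-1}+(\lambda-\sigma)\,p(T_n)\boldsymbol e. \tag{6}
$$

The left side has norm at least $r|\alpha-\sigma|$, the modulus of the last element of $R(T_n-\sigma I)\boldsymbol e$. The two terms on the right are orthogonal by Lemma 4(i), and $\|p(T_n)\boldsymbol e\|\le1$. Take $\sigma$ at distance $t$ from $\lambda$, on the side away from $\alpha$. Then $|\alpha-\sigma|\ge\beta+t$ by (4), so

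$$
r(\beta+t)\le\sqrt{b_n^2+t^2}\qquad(t\ge0). \tag{7}
$$

With $t=b_n^2$ and $\beta(1+t)\le\beta+t$, this yields

$$
\beta r\le\frac{b_n}{\sqrt{1+b_n^2}}. \tag{8}
$$

As $a_n\le\beta$, the bounds (5) and (8) prove (3), and hence (a). The function $x/\sqrt{1+x^2}$ is increasing, is less than $1$, and maps $n^{-1/2}$ to $(n+1)^{-1/2}$. By induction, $b_n\le n^{-1/2}$ for $n\ge1$, which gives (b) and the stated rate. Finally, $a_na_{n+1}\le b_n\to0$ gives (c). □

The case $t=0$ of (7) is also a consequence of [1, (6) and (10)]. It is the use of $t>0$ that removes the argument by contradiction.

The proof of the theorem of [1] is now complete. One further bound on $r$, used as in the single shift analysis [5], strengthens (c) to a limit.

**Corollary 6.** *Under the assumptions of Theorem 5,*

$$
a_n\le(2\|T\|)^l\,(2/n)^{1/4}\qquad(n\ge1).
$$

*In particular, $\lim_{n\to\infty}\min_{1\le i\le l}|\beta_{m-i}^{(n)}|=0$.*

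**Proof.** Keep the scaling and notation of the preceding proof. Let $\mu_i$ be the eigenvalues of $B_n$, and let $w_i$ be the squared last elements of corresponding orthonormal eigenvectors. Then

$$
\sum_i w_i=1,\qquad\sum_i w_i\mu_i=\alpha,\qquad\sum_i w_i(\mu_i-\alpha)^2=\beta^2 .
$$

Some shift $s$ satisfies $|s-\alpha|\le\beta$. Otherwise (4) and the third identity would put all the weight on $\lambda$, and the second identity would give the excluded value $\lambda=\alpha$. For this shift,

$$
r\le\|R\boldsymbol e\|=\|p(T_n)\boldsymbol e\|\le\|(T_n-sI)\boldsymbol e\|\le\sqrt2\,\beta .
$$

By (5), (8) and the bound on $b_n$, we obtain $a_{n+1}^2\le r^2\le\sqrt2\,\beta r\le\sqrt{2/(n+1)}$. □

These bounds hold from the first step, for every admissible choice of $\lambda^{(n)}$, and depend on $T$ only through its norm. We do not claim that they are sharp. For $l=1$, the linear rate of [4,5] is better.
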